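# Identifying Inattention and Active Choice by Reversing Two Periods: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Ahn (2025) prove that the attention, choice and hassle-cost parameters of a dynamic takeup model are semiparametrically identified. Their proof decomposes derivatives of sequence probabilities into integrated semi-elasticities and builds a matched pair of four-period histories. We give a proof based on monotonicity. The probability of enrolling in period 1 and staying in period 2 increases with the second-period choice index. When staying requires recertification, exchanging the two periods' covariates changes only the attention factor. This one probability therefore identifies all three sets of parameters. The same cancellation yields Wang and Ahn's identification formulas for arbitrary histories, without densities for the shocks and without differentiating under an integral.

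## 1 Introduction

How long must we watch households to tell failure to notice a program from a decision against it? In the model of Wang and Ahn (2025), hereafter WA, there are two ways to be a participant in a given period.

- A household that *starts* must notice the program and then accept the hassle of enrolling.
- A household that *continues* has already noticed the program. It faces the same hassle only if recertification is due.

WA's main theorem identifies the attention coefficients $\gamma$, the choice coefficients $\beta$ and the hassle cost $\alpha$. The shock distributions are unknown, and a random effect with unknown distribution enters both stages. The theorem consists of their Propositions 3.1–3.3, the aggregated versions in their Theorems C.1–C.3, and the conclusion that four periods can suffice.

The difficulty lies in $\gamma$. Every observed probability is an integral over the random effect, so the choice factor cannot be divided out. WA write the derivative of each sequence probability as an integral of a probability level times a semi-elasticity. They compute the semi-elasticities for starts and continuations, and then construct two four-period histories whose choice terms cancel.

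Our observation is that a single history already contains this cancellation. A household that starts and then recertifies passes the attention test once and the *same* choice test twice. The two choice factors are symmetric in the two periods' covariates. Any effect of reversing the order of those covariates must come from attention.

We use this observation in two ways. *First*, it reduces identification to two sign comparisons read from one integral. This takes two periods, the smallest possible number. *Second*, it proves WA's formulas for every history they cover, under weaker assumptions. Their derivative decomposition (Lemma 3.2), semi-elasticity calculations and four-period construction are no longer needed. Neither is the interchange of derivative and integral in that lemma, for which they state no domination condition.

Section 2 sets out the model and gives the two-period proof. Section 3 treats arbitrary histories, and Section 4 concludes. Each proposition is stated after the argument that proves it. The appendix contains two routine steps, the likelihood formula and aggregation.

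### 1.1 Related literature

The closest work is WA, whose proof is the only earlier one we know. The model, the idea of contrasting starts with continuations, the matching conditions H1 and H2, and the compensating-variation argument for $\alpha$ are theirs. We also draw on three other lines of work, although the proofs invoke no results from them.

First, Abaluck and Adams-Prassl (2021) detect limited consideration through the failure of a symmetry that holds under full attention. Their symmetry is across goods, and ours is across periods.

Second, inferring the sign of an index difference from the sign of a probability difference is the method of Manski (1987). Honoré and Kyriazidou (2000) develop it for dynamic panels, and Gao and Li (2020) for models with several indices. That the derivatives of a single-index function are proportional to its coefficients is also standard (Stoker, 1986).

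Third, Altonji and Matzkin (2005) exploit permutations of covariates within a panel. Hoderlein and White (2012) and Chernozhukov, Fernández-Val and Newey (2019) difference derivatives at points where two periods' covariates agree. Those papers use symmetry to handle correlated heterogeneity. We keep WA's random-effects assumption and use symmetry to remove the choice stage.

## 2 Preliminary case: two periods

### 2.1 Model setup

We describe the model for any panel length $T\ge2$ and omit the household index. In period $t$ we observe takeup $D_t\in\{0,1\}$, a row vector of covariates $X_t$ that includes the benefit amount $B$, and a recertification indicator $Z_t\in\{0,1\}$. Put $W_t=(X_t,Z_t)$ and $R_t=(D_{t-1},W_t)$.

Initially $D_0=0$. Thereafter $D_t=A_tC_t$, where attention and choice are

$$
\begin{aligned}
A_t&=D_{t-1}+(1-D_{t-1})\,\mathbf 1\{X_t\gamma+\sigma_1Q>\epsilon_t\},\\
C_t&=\mathbf 1\{X_t\beta+S_t\alpha+\sigma_2Q>\xi_t\}.
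\end{aligned}
$$

The hassle indicator $S_t$ equals $1$ if $D_{t-1}=0$ and equals $Z_t$ otherwise.

**Assumption 2.1.**

- (a) $Q$ has distribution $F$ and is independent of $W_{1:T}$.
- (b) For $t\ge2$, $(\epsilon_t,\xi_t)\perp R_{1:t-1}\mid R_t,Q$.
- (c) For $t\ge2$, $(\epsilon_{1:t-1},\xi_{1:t-1})\perp W_t\mid W_{1:t-1},Q$.
- (d) Given $(R_t,Q)$, the shocks $\epsilon_t$ and $\xi_t$ are independent, with CDFs $G$ and $H$ that are continuous and strictly increasing on $\mathbb R$.

The distributions $F$, $G$ and $H$ are unknown. WA's Assumption 3.1 additionally requires that $F$ have full support and that $G$ and $H$ be differentiable.

Write $e_\omega$ for the unit row vector of covariate $\omega$, and $\beta^\omega,\gamma^\omega$ for its coefficients. Like WA, we take the benefit coefficients to be nonzero and fix the scale of each stage by setting $\beta^B=\gamma^B=1$. The sign comparisons below reveal the true signs of these two coefficients. If one is negative, replace $e_B$ by $-e_B$ in the formulas for that stage. Intercepts are absorbed by $G$ and $H$, so identification of $\beta$ and $\gamma$ always refers to their slopes.

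A *history* is a value $k=(d,w)$ of $(D_{1:T},W_{1:T})$. Let $u_t=x_t\beta+s_t\alpha$ be its period-$t$ choice index, and let $\pi(k)=P(D_{1:T}=d\mid W_{1:T}=w)$.

**Lemma 2.1.** *Under Assumption 2.1, $\pi(k)=\int L(k,q)\,dF(q)$, where*

$$
L(k,q)=\prod_{t=1}^T p_t^{\,d_t}(1-p_t)^{1-d_t},
\qquad
p_t=G(x_t\gamma+\sigma_1q)^{1-d_{t-1}}H(u_t+\sigma_2q).
$$

The proof, by the chain rule for conditional probabilities, is in Appendix A.1. Every factor of $L$ lies strictly between $0$ and $1$, and $w_t$ enters only the $t$-th factor. By bounded convergence the integral is continuous in $w$, so the data determine it at every point of the support of $W_{1:T}$.

### 2.2 Identification

Keep only the first two periods, which satisfy Assumption 2.1 on their own. Let $f(x,x',z)$ be the probability that $D_1=D_2=1$ given $(X_1,X_2,Z_2)=(x,x',z)$. Since $S_1=1$ whatever the value of $Z_1$, Lemma 2.1 gives

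$$
f(x,x',z)=\int
\underbrace{G(x\gamma+\sigma_1q)}_{\text{notice}}\;
\underbrace{H(x\beta+\alpha+\sigma_2q)}_{\text{enroll}}\;
\underbrace{H(x'\beta+z\alpha+\sigma_2q)}_{\text{stay}}\;dF(q).
$$

Changing $(x',z)$ affects only the last factor. When $z=1$, exchanging $x$ and $x'$ leaves the product of the last two factors unchanged, so it affects only the first. In both cases the integrand moves in the same direction at every $q$. Strict monotonicity of $H$ and $G$ gives

$$
\operatorname{sgn}\,[f(x,x',z')-f(x,x'',z'')]=\operatorname{sgn}\,[(x'-x'')\beta+(z'-z'')\alpha],\tag{IC}
$$

$$
\operatorname{sgn}\,[f(x,x',1)-f(x',x,1)]=\operatorname{sgn}\,[(x-x')\gamma].\tag{IA}
$$

The cases of equality in (IC) and (IA) are the identifying equations.

**Proposition 2.1.** *Let Assumption 2.1 hold, with $\beta^B=\gamma^B=1$. For every covariate value $x$, shift $v$ and scalar $c$,*

$$
\begin{aligned}
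f(x,x+v,1)=f(x,x+ce_B,1)&\iff c=v\beta,\\
f(x,x,0)=f(x,x+ce_B,1)&\iff c=-\alpha,\\
f(x+v,x+ce_B,1)=f(x+ce_B,x+v,1)&\iff c=v\gamma.
\end{aligned}
$$

*Thus each of $v\beta$, $\alpha$ and $v\gamma$ is identified whenever, at the solution $c$, the two points compared lie in the support of $(X_1,X_2,Z_2)$.*

Taking $v=\delta e_\omega$ with $\delta\ne0$ recovers $\beta^\omega$ and $\gamma^\omega$. The covariate may be discrete. If it is continuous, $\delta$ may be arbitrarily small. As in WA, it must be able to vary within a household over time.

The number of periods cannot be reduced further. With one period the hassle is always incurred, so any change in $\alpha$ can be undone by translating $H$.

## 3 Full model

WA allow the identifying variation to occur at any continuation date of a history, and they express $\beta$ and $\gamma$ through derivatives. We now obtain these statements by the same reasoning. Our Propositions 3.1–3.3 contain theirs with the same numbers.

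Write $k+_\tau v$ for the history $k$ with $x_\tau$ replaced by $x_\tau+v$. For a continuous covariate $\omega$, put

$$
FOD^\omega_\tau(k)=\frac{d}{dc}\,\pi(k+_\tau ce_\omega)\Big|_{c=0}.
$$

Whenever these partial derivatives appear, we assume with WA that they exist and are taken at interior points of the relevant support. A history *continues* at $t$ if $(d_{t-1},d_t)=(1,1)$, and *starts* at $t$ if $(d_{t-1},d_t)=(0,1)$.

### 3.1 Identification of $\beta$

Let $k$ continue at $\tau$, and hold everything except $w_\tau$ fixed. If $N(q)>0$ is the product of the factors of $L$ from the other periods, then

$$
\pi(k)=\int N(q)\,H(x_\tau\beta+z_\tau\alpha+\sigma_2q)\,dF(q).\tag{3.1}
$$

This is a strictly increasing function of the index $x_\tau\beta+z_\tau\alpha$. The shifts $ce_\omega$ and $c\beta^\omega e_B$ move that index equally, so $\pi(k+_\tau ce_\omega)=\pi(k+_\tau c\beta^\omega e_B)$. Differentiating at $c=0$ gives the first result.

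**Proposition 3.1.** *Let Assumption 2.1 hold, with $\beta^B=1$. If $k$ continues at $\tau$, then*

$$
FOD^\omega_\tau(k)=\beta^\omega\,FOD^B_\tau(k).
$$

*In particular, $\beta^\omega$ is identified when $FOD^B_\tau(k)\neq0$.*

### 3.2 Identification of $\alpha$

Suppose also that $z_\tau=0$. Form $k(c)$ from $k$ by setting $z_\tau=1$ and adding $c$ to the period-$\tau$ benefit. This changes the index in (3.1) by $c+\alpha$, so strict monotonicity gives the second result.

**Proposition 3.2.** *Let Assumption 2.1 hold, with $\beta^B=1$. If $k$ continues at $\tau$ with $z_\tau=0$, then*

$$
\pi(k(c))=\pi(k)\iff c=-\alpha.
$$

*In particular, $\alpha$ is identified when $k$ and $k(-\alpha)$ lie in the support.*

### 3.3 Identification of $\gamma$

Let $\tilde k$ continue at $\tau$ and let $\ddot k$ start at $\rho$. Call them *matched* at these dates if

$$
\tilde u_\tau=\ddot u_\rho,\tag{H1}
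$$

$$
L(\tilde k,q)=L(\ddot k,q)\quad\text{for all }q.\tag{H2}
$$

WA's matching conditions are the case $\rho=\tau$. We shift both histories by $v$ and consider

$$
\Delta(v)=\pi(\ddot k+_\rho v)-\pi(\tilde k+_\tau v).
$$

Abbreviate $G_q(y)=G(\ddot x_\rho\gamma+y+\sigma_1q)$ and $H_q(y)=H(\ddot u_\rho+y+\sigma_2q)$. The $\rho$-th factor of $L(\ddot k,q)$ is $G_q(0)H_q(0)$. Let $M(q)>0$ be the product of its other factors. By H1, the $\tau$-th factor of $L(\tilde k,q)$ is $H_q(0)$. By H2, the other factors of $L(\tilde k,q)$ then multiply to $M(q)G_q(0)$. A shift affects only the factor of its own period, so

$$
\Delta(v)=\int M(q)\,H_q(v\beta)\,\big[G_q(v\gamma)-G_q(0)\big]\,dF(q).\tag{3.2}
$$

Hence $\Delta(v)$ has the sign of $v\gamma$.

For the derivative formula, compare the shifts $ce_\omega$ and $c\gamma^\omega e_B$, which move the attention index equally. By (3.2),

$$
\Delta(ce_\omega)-\Delta(c\gamma^\omega e_B)
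=\int M(q)\,\big[H_q(c\beta^\omega)-H_q(c\gamma^\omega\beta^B)\big]\big[G_q(c\gamma^\omega)-G_q(0)\big]\,dF(q).
$$

At every $q$ the integrand has the sign of $c^2\gamma^\omega(\beta^\omega-\gamma^\omega\beta^B)$. The left side therefore vanishes at $c=0$ and never changes sign. It has an extremum at $0$, so its derivative there is zero. That is equation (3.3) below.

**Proposition 3.3.** *Let Assumption 2.1 hold, with $\gamma^B=1$. For every matched pair, $\operatorname{sgn}\Delta(v)=\operatorname{sgn}(v\gamma)$. Moreover, the differences $m^\omega=FOD^\omega_\rho(\ddot k)-FOD^\omega_\tau(\tilde k)$ satisfy*

$$
m^\omega=\gamma^\omega\,m^B.\tag{3.3}
$$

*In particular, $\gamma^\omega$ is identified when $m^B\ne0$.*

Because the two dates may differ, a history can be matched with itself. Take $d=(1,1)$, $x_1=x_2$ and $z_2=1$, with $\rho=1$ and $\tau=2$. Both choice indices equal $x_1\beta+\alpha$, and H2 is automatic. For this pair the sign identity is (IA).

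WA's four-period pair is also covered. It has constant covariates, with $\tilde d=(1,1,0,0)$, $\tilde z=(0,1,0,0)$, $\ddot d=(0,1,1,0)$ and $\ddot z=(0,0,1,0)$. The two products $L$ have the same four factors and the period-2 choice indices agree, so the pair is matched at $\rho=\tau=2$.

Averaging Propositions 3.1–3.3 over histories gives WA's Theorems C.1–C.3, as Appendix A.2 shows.

## 4 Conclusion

Identification in WA's model follows from the product form of the likelihood and the monotonicity of its factors. Changing the covariates at a continuation orders the choice indices. Exchanging the covariates of a start and a recertification orders the attention indices. Both comparisons are available in the first two periods of eligibility, and their general forms, (3.1) and (3.2), give the whole of WA's identification theorem.

## A Mathematical appendix

### A.1 Proof of Lemma 2.1

This is the usual chain-rule argument, which WA also give. We show by induction that $P(D_{1:t}=d_{1:t}\mid W_{1:t}=w_{1:t},Q=q)$ is the product of the first $t$ factors of $L$. The case $t=1$ follows from Assumption 2.1(d).

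Let $t\ge2$. The vector $D_{1:t-1}$ is a function of $W_{1:t-1}$, $Q$ and the shocks before $t$. By (c), its law given $(W_{1:t-1},Q)$ is unchanged by also conditioning on $W_t$.

Next, $(D_{1:t-1},W_{1:t})$ carries the same information as $R_{1:t}$. By (b) and (d), the probability that $D_t=1$ given these variables and $Q$ is $p_t$. Multiplying completes the induction. Finally, take $t=T$ and integrate over $Q$ using (a). ∎

### A.2 Aggregated formulas

**Theorem A.1.** *Let Assumption 2.1 hold, with $\beta^B=1$ in (i) and (ii) and $\gamma^B=1$ in (iii).*

*(i) Let $SFOD^\omega(k)$ be the sum of $FOD^\omega_\tau(k)$ over the dates at which $k$ continues. For any measure $\mu$ on histories that makes the denominator finite and nonzero,*

$$
\beta^\omega=\frac{\int SFOD^\omega\,d\mu}{\int SFOD^B\,d\mu}.
$$

*(ii) Let $\mu$ be any probability measure on pairs $(\tilde k,\ddot k)$ such that $\pi(\tilde k)=\pi(\ddot k)$ and $\ddot k=\tilde k(c)$ as in Section 3.2, where $\tau$ and $c$ may depend on the pair. If $\tilde b_\tau$ and $\ddot b_\tau$ are the two period-$\tau$ benefits, then*

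$$
\alpha=\int(\tilde b_\tau-\ddot b_\tau)\,d\mu.
$$

*(iii) For a pair of histories, let $\check m^\omega$ be the sum of $m^\omega$ over the dates $\rho=\tau$ at which the pair is matched. For any measure $\mu$ on pairs that makes the denominator finite and nonzero,*

$$
\gamma^\omega=\frac{\int\check m^\omega\,d\mu}{\int\check m^B\,d\mu}.
$$

*Proof.* Propositions 3.1–3.3 give the pointwise identities $SFOD^\omega=\beta^\omega SFOD^B$, $\tilde b_\tau-\ddot b_\tau=-c=\alpha$ and $\check m^\omega=\gamma^\omega\check m^B$. Integrate each against $\mu$. ∎

WA's Theorem C.1 is (i) with $\mu$ the distribution of histories conditional on at least one continuation. Their Theorems C.2 and C.3 are (ii) and (iii) with their pair weights. These weights are the law of two independent histories, restricted to admissible pairs and divided by the integral of the number of admissible dates. In (ii) each pair has exactly one such date, so the weights form a probability measure, as required.
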